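# The Smoothed Complexity of Heuristic-Guided Probabilistic Inference on Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Softstar algorithm approximates a maximum entropy path distribution by searching for a set of states that contains almost all of its probability. We determine how large this set must be when the edge costs of a worst-case acyclic graph, with out-degree at most $b$ and depth at most $L$, receive independent Gaussian perturbations of standard deviation $\sigma$. Let $\lambda=\sqrt{2\ln b}$, and let the error $\epsilon\le 1/2$ be at least inverse polynomial in $L$. The required number of states is $e^{(\ln b-\sigma^2/2\pm o(1))L}$ for $\sigma<\lambda$, is $e^{L^{1/2\pm o(1)}}$ for $\sigma=\lambda$, and is

$$L\,(L/\epsilon)^{\lambda/(\sigma-\lambda)\pm o(1)}\qquad\text{for }\sigma>\lambda.$$

The last lower bound comes from a graph that is polynomially harder than the complete tree. The upper bounds hold for every graph in the class and all base costs. Given an admissible heuristic with additive error $O(\log L)$, Softstar attains the best worst-case exponent, counted in distinct expanded states, among deterministic algorithms whose guarantee rests on admissibility alone.

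## 1 Introduction

Maximum entropy inverse optimal control (IOC) [18] assigns each path through a decision graph a probability that decays exponentially with its cost. Learning and prediction both require sums over these paths. Monfort et al. [15] introduced *Softstar*, a variant of A\* that approximates such sums from a subset of the states and certifies its own error.

Their analysis gives no convergence rate. They ask for small approximation sets, and observe that the existence of such sets depends on the graph and its costs. In the worst case there are none, since a complete tree with equal costs spreads its probability evenly over exponentially many leaves. That example relies on ties, so it is natural to ask what remains after the costs are randomly perturbed, as in smoothed analysis [16, 5].

Earlier work addresses special graphs. Complete trees with random costs are a classical model for search [12]. Their path distribution freezes onto a few paths when the noise exceeds $\lambda=\sqrt{2\ln b}$ [9, 2], and the same threshold governs sampling without a heuristic [11]. For directed polymers on lattices, strong disorder produces heavy endpoints [17] and positive overlap with finitely many favorite paths [4, 3, 19], and trees bound the free energy [7]. Approximation sets also appear in model checking under the name *cores* [13]. To our knowledge, none of this work bounds their size in a general graph, which may have exponentially many states, merging paths and adversarial base costs.

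We give matching upper and lower bounds for acyclic graphs of bounded out-degree under independent Gaussian edge noise. The threshold $\lambda$ and the hard instances for $\sigma\le\lambda$ come from the theory of trees. Our contributions are the following:

1. *No graph has a higher threshold than the tree.* For $\sigma>\lambda$, every graph in the class has approximation sets of polynomial size with high probability.
2. *Merging paths change the exponent.* At constant error and $\sigma>\lambda$, the complete tree needs order $L$ states. We construct a graph that needs $L^{\sigma/(\sigma-\lambda)-o(1)}$, and show that this exponent is the largest possible.
3. *Softstar attains these exponents* in distinct expanded states. A heuristic with additive error $D=O(\log L)$ replaces $\epsilon$ by $\epsilon e^{-D}$ in both the upper and the lower bound.

## 2 Background

### 2.1 State-space graphs and approximation sets

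A *$(b,L)$-graph* is a finite directed acyclic graph with start $s_1$, goal $s_T\ne s_1$ and real edge costs. Every state lies on a path from $s_1$ to $s_T$, every state has at most $b$ outgoing edges, and every path has at most $L$ edges. We assume $b\ge2$.

A start-to-goal path $\gamma$ has probability

$$P(\gamma)=e^{-\mathrm{cost}(\gamma)}/Z,\qquad Z=\sum_\gamma e^{-\mathrm{cost}(\gamma)}.$$

As in [15], $e^{-d_{\rm soft}(s)}$ and $e^{-h_{\rm soft}(s)}$ are the total weights of the paths from $s_1$ to $s$ and from $s$ to $s_T$. For a state, edge or subpath $\xi$, let $p(\xi)$ be the probability that $\gamma$ contains it. Thus $p(s)=e^{-d_{\rm soft}(s)-h_{\rm soft}(s)}/Z$.

An *$x$-approximation set* is a set of states that contains all of $\gamma$ with probability at least $1-x$. We write $K(x)$ for the size of the smallest one.

### 2.2 Heuristic-guided probabilistic search

A heuristic $\hat h$ is *admissible* if $\hat h\le h_{\rm soft}$. It has *error at most $D$* if also $\hat h\ge h_{\rm soft}-D$.

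We use Softstar in the form analyzed in Theorem 3 of [15], where the queue holds the path prefixes that have not yet been extended. Each non-goal state has a pending weight $\rho(s)$, initially $1$ at $s_1$ and $0$ elsewhere. Its priority is $\rho(s)e^{-\hat h(s)}$. A *pop* of $s$ sends weight $\rho(s)e^{-\mathrm{cost}(s,s')}$ to each successor $s'$ and resets $\rho(s)$ to zero. Weight arriving at the goal accumulates in $\hat Z$.

Softstar always pops a state of largest priority. If $Q$ is the sum of the priorities, admissibility gives $\hat Z\le Z\le\hat Z+Q$. The search stops when $Q\le\epsilon(\hat Z+Q)$, which guarantees

$$(1-\epsilon)Z\le\hat Z\le Z.\tag{1}$$

## 3 Approach

We first bound the total probability of rarely visited states, and then convert that bound into a guarantee for search. Proofs are in Appendix A.

### 3.1 Inference under perturbed costs

An adversary chooses a $(b,L)$-graph with base costs $\mathrm{cost}_0$. Inference is then performed with

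$$\mathrm{cost}(e)=\mathrm{cost}_0(e)-\sigma g_e,$$

where the $g_e$ are independent standard Gaussians. The symbols $\Pr$ and $\mathbb E$ refer to this noise. Heuristics refer to the perturbed graph and may depend on the noise arbitrarily.

Throughout, $b$ and the positive numbers $\sigma,c,\eta$ are fixed. *With high probability* means with probability tending to one as $L\to\infty$, uniformly in the graph and the error parameters.

### 3.2 Regimes of complexity

Let $\lambda=\sqrt{2\ln b}$, let $\kappa=\lambda/(\sigma-\lambda)$ when $\sigma>\lambda$, and define

$$B_{\pm\eta}(L,x)=\begin{cases}\exp\big((\ln b-\sigma^2/2\pm\eta)L\big)&\sigma<\lambda,\\ \exp\big(L^{1/2\pm\eta}\big)&\sigma=\lambda,\\ L\,(L/x)^{\kappa\pm\eta}&\sigma>\lambda.\end{cases}$$

**Theorem 1** *Let $L^{-c}\le x\le1/2$. Every perturbed $(b,L)$-graph satisfies $K(x)\le B_\eta(L,x)$ with high probability. Some perturbed $(b,L)$-graph satisfies $K(x)\ge B_{-\eta}(L,x)$ with high probability.*

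The difficulty in the upper bound is dependence. In a tree, distinct subtrees contribute independent terms to $Z$. In a general graph, a state can collect probability from exponentially many overlapping paths, and there is no such recursion.

### 3.3 Bounding rarely visited states

Our argument examines the last few edges leading into a state. If their noise is very favorable, few states can be reached in this way. Otherwise, making the noise slightly more favorable costs little in likelihood and gains a great deal in path probability.

For a subpath $\xi$ with $|\xi|$ edges, write $g(\xi)=\sum_{e\in\xi}g_e$. Fix $\delta>0$ and thresholds $y_1,\dots,y_L\in\mathbb R\cup\{-\infty\}$.

**Definition 1** *A subpath is* light *if each of its edges has $p(e)\le e^{-\sigma\delta}$. A nonempty subpath $\xi$ is* low *if $g(\xi)\le y_{|\xi|}$. A state $s$ is* exceptional *if some path from $s_1$ to $s$ has no suffix that is both light and low.*

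Suffixes include the whole path, and $s_1$ is always exceptional. Let $\mathcal X$ be the set of exceptional states. Let $q_\ell$ be the probability that a fixed subpath of $\ell$ edges has no low suffix, so that $q_0=1$.

**Lemma 1** $\displaystyle\ \mathbb E|\mathcal X|\le(L+1)\,e^{\sigma\delta}\sum_{\ell=0}^Lb^\ell q_\ell.$

The bound does not involve the number of states. Its proof reaches the exceptional states from a single sampled path, and uses Harris's inequality [10] to handle that path's dependence on the noise.

The remaining states are controlled by a change of measure. For $0<\alpha\le1$ and a nonempty subpath $\xi$ ending at $s$, put $F_\xi=p(\xi)\,p(s)^{\alpha-1}$.

**Lemma 2** *Let $E$ be an event on which $\xi$ is light and $g(\xi)\le a|\xi|-\delta/2$. Let $E'$ be its image under adding $\delta/|\xi|$ to $g_e$ for every $e\in\xi$. Then*

$$\mathbb E[F_\xi\mathbf 1_E]\le2e^{-(\alpha\sigma-a)\delta}\,\mathbb E[F_\xi\mathbf 1_{E'}].$$

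Shifting the noise is a standard device in smoothed analysis [5], and it has been combined with fractional moments of $Z$ for polymers [14]. We apply it to the visitation probabilities. With thresholds of slope $a$, Lemma 1 gives a convergent series when $a>\lambda$, and Lemma 2 gives a contraction when $a<\alpha\sigma$. Both can hold exactly when $\alpha>\lambda/\sigma$.

**Theorem 2** *Let $\sigma>\lambda$ and $\lambda/\sigma<\alpha<1$. There is a constant $C=C(b,\sigma,\alpha)$ such that every perturbed $(b,L)$-graph satisfies*

$$\mathbb E\sum_sp(s)^\alpha\le CL.$$

This is a quantitative form of path localization. Since $p(1-p)^M\le M^{\alpha-1}p^\alpha$, the union of $M$ independent paths from $P$ misses at most $CLM^{\alpha-1}$ states of a further path in expectation. It holds on every $(b,L)$-graph, whereas the lattice results of [4, 3, 19] also cover weaker noise.

For search, the relevant quantity is the nondecreasing function $\Phi(z)=\sum_s\min\{p(s),z\}$.

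**Theorem 3** *Let $L^{-c}\le x\le1/2$. In all three regimes, every perturbed $(b,L)$-graph satisfies $\Phi\big(x/B_\eta(L,x)\big)\le x$ with high probability.*

### 3.4 The cost of Softstar

Softstar may pop a state many times. When a topological order is available, as it is when depth is part of the state, a simple variant avoids most repetitions. In round $j=1,2,\dots$, *ordered Softstar* repeatedly pops the earliest state whose priority exceeds $2^{-j}e^{-\hat h(s_1)}$. It tests the stopping condition at the end of each round.

**Lemma 3** *Let $\hat h$ be admissible with error at most $D$, let $0<\epsilon<1$, and put $x=\epsilon e^{-D}$. Suppose that $\Phi(x/k)\le x$ for some $k\ge1$. Then Softstar pops at most $k$ distinct states and makes at most $kL/x$ pops. Ordered Softstar makes at most $2k\lceil\log_2(k/x)\rceil$ pops.*

No monotonicity of the heuristic is required.

### 3.5 Optimality guarantee

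Our comparison class follows Dechter and Pearl [8]. An algorithm starts from $s_1$ and $\hat h(s_1)$. Expanding a generated state reveals its successors, their heuristic values and the connecting costs.

**Definition 2** *An algorithm is* certifying *if it is deterministic and satisfies (1) on every $(b,L)$-graph with every admissible heuristic.*

**Lemma 4** *Let $\epsilon\le1/4$ and $D\ge0$. Set $\hat h=h_{\rm soft}-D$ at non-goal states and $\hat h(s_T)=0$. Every certifying algorithm expands at least $K(2\epsilon e^{-D})-1$ distinct states.*

**Theorem 4** *Let $\epsilon\le1/4$, $D\ge0$ and $x=\epsilon e^{-D}\ge L^{-c}$.*

1. *On every perturbed $(b,L)$-graph, the following holds with high probability for all admissible heuristics with error at most $D$. Softstar expands at most $B_\eta(L,x)$ distinct states, using at most $(L/x)B_\eta(L,x)$ pops. Ordered Softstar uses at most $B_\eta(L,x)$ pops in total.*
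2. *On some perturbed $(b,L)$-graph with such a heuristic, with high probability every certifying algorithm expands at least $B_{-\eta}(L,x)$ distinct states.*

For example, take $\sigma=2\lambda$ with constant $\epsilon$ and $D$. Softstar expands at most $L^{2+o(1)}$ distinct states, and no certifying algorithm achieves a smaller exponent on all graphs.

## 4 Lower Bound Constructions

A *block of depth $n$* is a complete $b$-ary tree of depth $n$ with one further edge from each leaf to a common exit state. All base costs are zero. All start-to-goal paths below have equal length, so adding a common positive constant to the costs does not change $P$.

### 4.1 Chains of trees

For $\sigma>\lambda$, the path entropy of a complete tree is bounded in probability [11, Lemma 1.4]. At constant error, order $L$ states therefore suffice.

To obtain a harder instance, we join $\Theta(L/\log L)$ blocks of depth $\Theta(\log L)$ in series, with each exit serving as the next root. A path now has an independent opportunity to leave the approximation set in every block. A typical block must be approximated to error about $x/L$, which forces the set deep into the tail of its leaf distribution.

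**Theorem 5** *Let $\sigma>\lambda$ and $L^{-c}\le x\le1/2$. Some chain of blocks of total depth at most $L$ satisfies $K(x)\ge L(L/x)^{\kappa-\eta}$ with high probability.*

### 4.2 Single trees

At and below the threshold, one block suffices. These cases follow from known results on branching random walks [6, 1], and we include the derivation for completeness.

**Theorem 6** *Let $\sigma\le\lambda$. A block of depth $L-1$ satisfies $K(1/2)\ge B_{-\eta}(L,1/2)$ with high probability.*

### 4.3 Shared perturbations

In IOC, costs are linear in features. Perturbing only the feature weights makes many edges share the same noise, and the polynomial regime can then disappear.

**Proposition 1** *In a binary block of depth $n$, let the left edges at each level share one Gaussian, let the right edges share another, and let all exit edges share one more. Take these variables to be independent. For every $\sigma>0$, $K(1/2)=e^{\Omega(n)}$ with probability tending to one.*

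## 5 Conclusions

For acyclic graphs of bounded out-degree under independent Gaussian edge noise, Softstar's convergence guarantee can be strengthened to a polynomial rate exactly when $\sigma>\sqrt{2\ln b}$. This holds for inverse-polynomial error and heuristics with logarithmic additive error. The exponent for distinct expansions is then optimal among certifying algorithms.

Our bound on repeated pops under the original greedy order is not shown to be tight. We assume that an accurate heuristic is supplied. The results do not cover cyclic graphs, and the lower bounds do not apply to Monte Carlo estimators that are allowed to fail.

## A Proofs

**Proof 1 (of Theorem 1)** Let $k=B_\eta(L,x)$, and suppose that $\Phi(x/k)\le x$, as in Theorem 3. Each state with $p(s)>x/k$ contributes $x/k$ to $\Phi(x/k)$, so there are at most $k$ such states. The probability of visiting any other state is at most $\Phi(x/k)\le x$. Hence $K(x)\le k$.

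The lower bound follows from Theorems 5 and 6, since $K(x)\ge K(1/2)$. ∎

**Proof 2 (of Lemma 1)** For a start-to-goal path $\gamma$, let $N_\gamma$ count the subpaths that start at a state of $\gamma$, share no edge with $\gamma$, and have no low suffix. Subpaths with no edges are included.

Fix the noise and sample $\gamma$ from $P$. Let $s$ be exceptional, with witness path $\pi$. Let $\xi$ be the part of $\pi$ after its last edge in common with $\gamma$, or all of $\pi$ if there is no common edge. Then $\xi$ starts on $\gamma$, shares no edge with it, and ends at $s$. If $\xi$ is light, then so are its suffixes, and none of them is low by the choice of $\pi$. In that case $\xi$ is counted by $N_\gamma$.

If $\pi$ is light, $\xi$ is always light. Otherwise, let $f$ be the last edge of $\pi$ with $p(f)>e^{-\sigma\delta}$. Then $\xi$ is light whenever $\gamma$ contains $f$. In both cases, $N_\gamma$ counts a subpath ending at $s$ with probability at least $e^{-\sigma\delta}$. Summing over $s$ gives

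$$e^{-\sigma\delta}|\mathcal X|\le\sum_\gamma P(\gamma)N_\gamma.\tag{2}$$

Now fix $\gamma$ and condition on the noise on its edges. In the remaining variables, $P(\gamma)$ is nonincreasing, because only its denominator $Z$ depends on them. The count $N_\gamma$ is nondecreasing in these variables and does not depend on the noise on $\gamma$.

Harris's inequality [10] states that a bounded nonincreasing function and a bounded nondecreasing function of independent real variables have nonpositive covariance. Hence

$$\mathbb E[P(\gamma)N_\gamma]\le\mathbb E[P(\gamma)]\,\mathbb E[N_\gamma]\le\mathbb E[P(\gamma)]\,(L+1)\sum_{\ell=0}^Lb^\ell q_\ell.$$

The last step uses that $\gamma$ has at most $L+1$ states, each starting at most $b^\ell$ subpaths of length $\ell$. Sum over $\gamma$ and apply (2). ∎

**Proof 3 (of Lemma 2)** Write $\ell=|\xi|$, take $g\in E$, and let $g'$ be its translate. The Gaussian density $\varphi$ satisfies

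$$\frac{\varphi(g)}{\varphi(g')}=\exp\Big(\frac{\delta\,g(\xi)}{\ell}+\frac{\delta^2}{2\ell}\Big)\le e^{a\delta}.$$

Let $Z_\xi$ and $Z_s$ be the total weights of the start-to-goal paths containing $\xi$ and $s$. Then $F_\xi=Z_\xi Z_s^{\alpha-1}Z^{-\alpha}$. The translation multiplies $Z_\xi$ by exactly $e^{\sigma\delta}$, and $Z_s$ by at most $e^{\sigma\delta}$.

A path sharing $j$ edges with $\xi$ has its weight multiplied by

$$e^{\sigma\delta j/\ell}\le1+(e^{\sigma\delta}-1)\,j/\ell,$$

by convexity. Since $\xi$ is light at $g$, the mean of $j/\ell$ under $P$ is at most $e^{-\sigma\delta}$. So $Z$ at most doubles, and $F_\xi(g')\ge\frac12e^{\alpha\sigma\delta}F_\xi(g)$.

Therefore $F_\xi(g)\varphi(g)\le2e^{-(\alpha\sigma-a)\delta}F_\xi(g')\varphi(g')$. Integrate over $E$. ∎

**Proof 4 (of Theorem 2)** Let $Y=\mathbb E\sum_sp(s)^\alpha$, which is finite because the graph is finite. Choose $\lambda<a_0<a_1<\alpha\sigma$, and $r>1$ with $a_0^2>r\lambda^2$. Let $\Lambda=\{\lceil r^j\rceil:j\ge0\}$. For $a\in[a_0,a_1]$, use the thresholds

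$$y_\ell=a\ell-\delta/2\quad(\ell\in\Lambda),\qquad y_\ell=-\infty\quad(\ell\notin\Lambda).$$

The constant $\delta$ is chosen at the end.

*Exceptional states.* For every $\ell\ge1$ there is $\ell'\in\Lambda$ with $\ell/r<\ell'\le\ell$. The Chernoff bound with parameter $a_0$, applied to the suffix of length $\ell'$, gives

$$q_\ell\le e^{a_0\delta/2}\,e^{-a_0^2\ell/(2r)}.$$

Since $b=e^{\lambda^2/2}$, the sum in Lemma 1 is bounded by a convergent geometric series. Thus $\mathbb E|\mathcal X|\le C_\delta L$, where $C_\delta$ does not depend on $a$, $L$ or the graph.

*Other states.* Let $E_\xi(a)$ be the event that $\xi$ is light and low and has no low proper suffix. If $s\notin\mathcal X$, every path from $s_1$ to $s$ has a light low suffix. Its shortest low suffix $\xi$ is then also light, so $E_\xi(a)$ holds. Consequently

$$p(s)\le\sum_{\xi\text{ ending at }s}p(\xi)\mathbf 1_{E_\xi(a)}.$$

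Multiply by $p(s)^{\alpha-1}$ and sum. Using $p(s)^\alpha\le1$ on $\mathcal X$, we obtain

$$Y\le C_\delta L+\sum_\xi\mathbb E\big[F_\xi\mathbf 1_{E_\xi(a)}\big].$$

Let $H_\xi(a)$ be the event that $|\xi|\in\Lambda$, that $g(\xi)\le a|\xi|+\delta/2$, and that no proper suffix of $\xi$ is low. The translation in Lemma 2 raises $g(\xi)$ by $\delta$ and raises every suffix sum. It therefore maps $E_\xi(a)$ into $H_\xi(a)$, and

$$Y\le C_\delta L+2e^{-(\alpha\sigma-a_1)\delta}\;\mathbb E\sum_\xi F_\xi\mathbf 1_{H_\xi(a)}.\tag{3}$$

*Overcounting.* For a path $\pi$ from $s_1$, let $M(\pi,a)$ count its suffixes $\xi$ for which $H_\xi(a)$ holds. Since $p(\xi)$ is the sum of $p(\pi)$ over the paths $\pi$ from $s_1$ that end with $\xi$,

$$\sum_\xi F_\xi\mathbf 1_{H_\xi(a)}=\sum_sp(s)^{\alpha-1}\sum_{\pi:\,s_1\to s}p(\pi)M(\pi,a).\tag{4}$$

Every counted suffix other than the longest is a proper suffix of the longest, and so is not low. It therefore satisfies $\big|g(\xi)-a|\xi|\big|\le\delta/2$. For fixed noise, this confines $a$ to an interval of length $\delta/|\xi|$.

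Hence the average of $M(\pi,a)$ over $a\in[a_0,a_1]$ is at most

$$1+\frac{\delta}{a_1-a_0}\sum_{\ell\in\Lambda}\frac1\ell\le1+C_1\delta,\qquad C_1=\frac{r}{(r-1)(a_1-a_0)}.$$

Average (3) over $a$, and use (4) together with $\sum_{\pi:\,s_1\to s}p(\pi)=p(s)$. This gives

$$Y\le C_\delta L+2(1+C_1\delta)e^{-(\alpha\sigma-a_1)\delta}\,Y.$$

Choose $\delta=\delta(b,\sigma,\alpha)$ so that the coefficient of $Y$ on the right is at most $1/2$. Then $Y\le2C_\delta L$. ∎

**Proof 5 (of Theorem 3)** Since $\Phi$ is nondecreasing, it suffices to find $k\le B_\eta(L,x)$ with $\Phi(x/k)\le x$.

*Case $\sigma>\lambda$.* Define $\alpha$ by $\alpha/(1-\alpha)=\kappa+\eta/2$, so that $\lambda/\sigma<\alpha<1$. By Theorem 2 and Markov's inequality, $\sum_sp(s)^\alpha\le A:=L\ln L$ with high probability. Since $\min\{p,z\}\le p^\alpha z^{1-\alpha}$, we have $\Phi(z)\le Az^{1-\alpha}$. The choice $k=A(A/x)^{\alpha/(1-\alpha)}$ gives $\Phi(x/k)\le x$, and $k\le B_\eta(L,x)$ for large $L$.

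*Case $\sigma\le\lambda$.* Put

$$R=\ln(4L^3/x),\qquad t=\sqrt{R/L},\qquad\delta=\sqrt{RL},\qquad a=\sigma-t.$$

Then $R=O(\ln L)$, and $a>0$ for large $L$. Use $y_\ell=a\ell-\delta/2$ for every $\ell$. The Chernoff bound gives $q_\ell\le e^{a\delta/2-a^2\ell/2}$. Since $a\le\lambda$ and $a^2\ge\sigma^2-2\sigma t$, Lemma 1 yields

$$\mathbb E|\mathcal X|\le(L+1)^2\exp\Big((\ln b-\sigma^2/2)L+3\sigma\sqrt{RL}\Big).$$

Every path from $s_1$ to a state outside $\mathcal X$ has a light low suffix, and each start-to-goal path has at most $L^2$ nonempty subpaths. Lemma 2 with $\alpha=1$ therefore gives

$$\mathbb E\sum_{s\notin\mathcal X}p(s)\le\sum_\xi\mathbb E\big[p(\xi)\mathbf 1_{\xi\text{ light and low}}\big]\le2e^{-t\delta}L^2=\frac{x}{2L}.$$

With probability at least $1-2/L$, both $|\mathcal X|\le L\,\mathbb E|\mathcal X|$ and $\sum_{s\notin\mathcal X}p(s)\le x/2$. Then $k=2|\mathcal X|$ satisfies $\Phi(x/k)\le x$, and

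$$k\le\exp\Big((\ln b-\sigma^2/2)L+O(\sqrt{L\ln L})\Big)\le B_\eta(L,x).\qquad∎$$

**Proof 6 (of Lemma 3)** Put $z=x/k$, $\tau=e^DzZ$ and $m(s)=\rho(s)e^{-h_{\rm soft}(s)}/Z$.

By induction in topological order, the total weight ever received by $s$ is at most $e^{-d_{\rm soft}(s)}$. Thus $m(s)\le p(s)$ at all times, and the values of $m(s)$ at the pops of $s$ sum to at most $p(s)$.

The priority of $s$ is at most $e^DZm(s)$. If every priority is at most $\tau$, then

$$Q\le e^DZ\,\Phi(z)\le\epsilon Z\le\epsilon(\hat Z+Q),$$

and the stopping condition holds. So every pop made by Softstar has $m(s)>z$. At most $\Phi(z)/z\le k$ states have $p(s)>z$. The number of pops is at most $\sum_{s\ne s_T}p(s)/z\le kL/x$.

For ordered Softstar, let $\tau_j=2^{-j}e^{-\hat h(s_1)}$. A pop sends weight only to later states, so no state is popped twice in one round. The algorithm stops no later than the first round with $\tau_j\le\tau$. Since $e^{-\hat h(s_1)}\le e^DZ$, there are at most $\lceil\log_2(1/z)\rceil$ rounds.

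Moreover $\tau_1\ge Z/2>\tau/2$, so every executed round has $\tau_j>\tau/2$. Each popped state then has $p(s)>z/2$, and there are at most $2\Phi(z)/z\le2k$ such states. ∎

**Proof 7 (of Lemma 4)** Let $A$ consist of the expanded states and the goal. Let $u$ be the probability that a path leaves $A$, and put $Z_A=(1-u)Z$. Changing costs out of unexpanded states, while keeping $\hat h$ fixed, does not change the algorithm's run or its output $\hat Z$.

First increase all those costs without bound. The heuristic stays admissible, and the partition function tends to $Z_A$. So $\hat Z\le Z_A$.

Next, starting again from the original costs, process the unexpanded non-goal states in reverse topological order. At each one, add a common constant to its outgoing costs so that its soft cost-to-go becomes $\hat h(s)$. By backward induction, every state's new cost-to-go is at least its old value minus $D$, so $\hat h$ is still admissible. Splitting paths at their first state outside $A$ shows that the new partition function is $Z_A+e^DuZ$.

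Hence $(1-\epsilon)(Z_A+e^DuZ)\le\hat Z\le Z_A$, which gives $u\le2\epsilon e^{-D}$. ∎

**Proof 8 (of Theorem 4)** For part 1, apply Theorem 3 with $\eta/2$, and then Lemma 3 with $k=B_{\eta/2}(L,x)$. In each regime, $2k\lceil\log_2(k/x)\rceil\le B_\eta(L,x)$ for large $L$.

For part 2, apply the lower bound of Theorem 1 with $2x$ and $\eta/2$, and then Lemma 4. ∎

**Facts about one block.** For a tree vertex $v$, let $G(v)$ be the sum of the noise from the root to $v$. For a leaf, let $g_v$ be the noise on its exit edge, and put $X(v)=G(v)+g_v$. The leaf has probability $e^{\sigma X(v)}/Z_n$, where $Z_n=\sum_{\text{leaves}}e^{\sigma X(v)}$. We use three published results.

* **(F1)** [6] For $0<a<\lambda$, the number of depth-$n$ vertices with $G(v)\ge an$ is $e^{n(\lambda^2-a^2)/2+o(n)}$ almost surely. The events $g_v\ge0$ are independent fair coins. So for each $\zeta>0$, with probability tending to one, at least $e^{n((\lambda^2-a^2)/2-\zeta)}$ leaves have $X(v)\ge an$.
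* **(F2)** [1] Put $V(v)=\lambda^2j-\lambda G(v)$ for $v$ at depth $j$, and let $W_j$ be the sum of $e^{-V(v)}$ over that depth. This is a nonnegative martingale of mean one, and $\sqrt n\,W_n$ converges in probability to an almost surely positive limit.
* **(F3)** [1, Section 2] A centered Gaussian random walk $(R_j)$ with fixed step variance satisfies, uniformly in $k,y\ge0$,
$$\Pr\big(\min_{j\le n}R_j\ge-k,\ R_n\le y\big)=O\big((k+1)(y+k+1)^2n^{-3/2}\big).$$

**Proof 9 (of Theorem 5)** For $0<t<1$, put $\mu=\lambda t-t^2$ and $\nu=\sigma(t+t^2)$. Since $\sigma>\lambda>1$, we have $0<\mu<\nu$. Also $(1-t)\mu/(\nu-\mu)\to\kappa$ as $t\to0$. Fix $t$ for which this ratio exceeds $\kappa-\eta/2$. Take $m$ blocks of depth $n$, where

$$n=\Big\lfloor\frac{(1-t)\ln(L/x)}{\nu-\mu}\Big\rfloor=\Theta(\ln L),\qquad m=\Big\lfloor\frac L{n+1}\Big\rfloor.$$

Call a block *good* if $Z_n\le e^{\sigma(\lambda+t^2)n}$ and at least $N=\lceil e^{\mu n}\rceil$ leaves have $X(v)\ge(\lambda-t)n$. Because $\lambda/\sigma<1$,

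$$\mathbb E\,Z_n^{\lambda/\sigma}\le\mathbb E\sum_{\text{leaves}}e^{\lambda X(v)}=b\,e^{\lambda^2n}.$$

So the first condition fails with probability at most $be^{-\lambda t^2n}$. The second fails with probability $o(1)$, by (F1) with $\zeta=t^2/2$. By Markov's inequality, at least half of the blocks are good with high probability.

In each good block, mark $N$ leaves with $X(v)\ge(\lambda-t)n$. Each marked leaf has probability at least $e^{-\nu n}$.

Suppose that a set $A$ has fewer than $mN/4$ states. It omits at least $mN/4$ marked leaves. Let $u_i$ be the total probability of those omitted in block $i$. For large $L$,

$$\sum_iu_i\ge\frac m4e^{-(\nu-\mu)n}\ge\frac{x\,(L/x)^t}{8(n+1)}\ge2x.$$

Under $P$, the leaves chosen in different blocks are independent. So a path stays in $A$ with probability at most $\prod_i(1-u_i)\le e^{-2x}<1-x$. Therefore

$$K(x)\ge\frac{mN}4\ge\frac{e^{-\mu}L}{8(n+1)}(L/x)^{\kappa-\eta/2}\ge L(L/x)^{\kappa-\eta}$$

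for large $L$. ∎

**Proof 10 (of Theorem 6)** Let $n=L-1$. In each case we discard leaves of total probability $o(1)$ and bound the probability of every remaining leaf by some $z$. A $1/2$-approximation set must then contain at least $1/(4z)$ leaves.

*Case $\sigma<\lambda$.* Fix a small $t>0$. By (F1) with $a=\sigma$, with high probability

$$Z_n\ge e^{n(\lambda^2/2+\sigma^2/2-t^2/4)}.$$

The leaves with $X(v)>(\sigma+t)n$ have expected total weight at most

$$b^ne^{(\sigma+t)^2(n+1)/2-t(\sigma+t)n}=O\big(e^{n(\lambda^2/2+\sigma^2/2-t^2/2)}\big).$$

By Markov's inequality, their total probability is $o(1)$ with high probability. Every other leaf has probability at most $z=e^{-n(\ln b-\sigma^2/2-\sigma t-t^2/4)}$. Choose $t$ with $\sigma t+t^2/4<\eta$.

*Case $\sigma=\lambda$.* Leaf probabilities are proportional to $\omega(v)=e^{-V(v)+\lambda g_v}$. By Jensen's inequality, $\sum_v\omega(v)\ge W_ne^{\lambda\bar g}$, where $\bar g=\sum_ve^{-V(v)}g_v/W_n$. Given the tree noise, $\bar g$ is a centered Gaussian of variance at most one. By (F2), $\big(\sqrt n\sum_v\omega(v)\big)^{-1}$ is therefore bounded in probability.

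Put $k=\ln\ln n$ and $y=\sqrt n/\ln n$. The maximal inequality for $(W_j)$ shows that $V\ge-k$ on the whole tree with probability at least $1-e^{-k}$.

Weighting a root-to-leaf path by $b^ne^{-V(v)}$ turns the values of $V$ along it into a centered Gaussian walk. By (F3), the leaves with $V(v)\le y$ whose ancestral paths satisfy $V\ge-k$ have expected total $\omega$-weight $o(n^{-1/2})$. The leaves with $g_v>\ln n$ have expected total $\omega$-weight $\mathbb E[e^{\lambda g_v}\mathbf 1_{g_v>\ln n}]=o(n^{-1/2})$.

Discard both classes. With high probability their total probability is $o(1)$, and $\sum_v\omega(v)\ge1/n$. Every remaining leaf then has probability at most $z=n^{\lambda+1}e^{-\sqrt n/\ln n}$. ∎

**Proof 11 (of Proposition 1)** Given the noise, the choices at different levels are independent under $P$. Under the joint law of the noise and a sampled leaf $v$, the quantity $-\ln p(v)$ is therefore a sum of $n$ independent, identically distributed nonnegative terms. Their mean $H$ is the expected entropy of one choice, so $0<H\le\ln2$.

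By the law of large numbers, the leaves with $p(v)>e^{-Hn/2}$ have expected total probability $o(1)$. Hence $K(1/2)\ge\frac14e^{Hn/2}$ with probability tending to one. ∎
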